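\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\re}{Re}

\title{Phase Retrieval from the Radar Ambiguity Function\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Designing a radar waveform with a prescribed ambiguity function (AF) magnitude is a quartic phase retrieval problem. Existing solvers are guaranteed to reach a critical point, or to be exact when supplied with a suitable initial guess. We give a polynomial-time algorithm that needs no initial guess and no restriction on bandwidth or duration. For every large length $N$, it recovers all but a fraction $\exp(-N^{c})$ of unit-energy waveforms up to trivial ambiguities. It remains polynomial when only a fixed random fraction of the AF is observed, and at every fixed signal-to-noise ratio, however low. Without noise the iterates converge linearly to the waveform. With noise the error has the Cram\'er--Rao order $N^{-1/2}$. We also prove that the inverse problem is globally Lipschitz stable at these waveforms, with constants independent of $N$. The main step is an operator identity: the square of a suitable average of copies of the AF approximates the sixth-order moment tensor of the waveform's trivial ambiguities.
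\end{abstract}

\noindent\textbf{Keywords:} Ambiguity function, phase retrieval, radar waveforms, spectral initialization, tensor decomposition.

\section{Introduction}
How well a radar separates targets in range and velocity is governed by the \emph{ambiguity function} (AF) of its waveform \cite{woodward}. Since the work of Wilcox \cite{wilcox} and Sussman \cite{sussman}, designers have therefore sought a procedure that takes an AF magnitude and returns a waveform that has it. In the discrete setting of Pinilla, Mishra, Sadler and Arguello \cite{pmsa}, the AF of $x\in\C^N$ is
\begin{equation}\label{eq:af}
A_x(p,k)=\Big|\sum_{n\in\Z_N}x[n]\,\overline{x[n-p]}\,\omega^{-nk}\Big|^2,\qquad p,k\in\Z_N,\quad \omega=e^{2\pi i/N}.
\end{equation}
It is unchanged by the following \emph{trivial ambiguities}.
\begin{description}
\item[T1] Rotation: $e^{i\phi}x$ with $\phi\in\mathbb R$.
\item[T2] Translation: $x[n-a]$ with $a\in\Z_N$.
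\item[T3] Reflection: $x[-n]$.
\item[T4] Modulation: $\omega^{bn}x[n]$ with $b\in\Z_N$.
\end{description}
AF-based phase retrieval (PR) asks for $x$, up to \textbf{T1}--\textbf{T4}, from possibly noisy and incomplete samples of $A_x$.

Some waveforms must be excluded. For prime $N\ge5$, for example, the cubic-phase sequences $\omega^{an^3}$ with $a\neq0$ all have the same AF \cite{alltop}. The natural question is thus whether an efficient algorithm solves the problem for most waveforms. We show that one does.

\subsection{Prior art}
Most of the theory concerns uniqueness. De Buda \cite{debuda} treated Hermite signals and Jaming \cite{jaming} treated classes of compactly supported signals. Bonami, Garrig\'os and Jaming \cite{bgj} proved uniqueness for generic Hermite signals and generic pulse trains.

The paper \cite{pmsa} gives a uniqueness result for almost all signals that occupy at most half of the band or half of the time axis. It also proposes a spectral initialization followed by gradient steps. The method performs well on noisy and incomplete data, but its guarantee is convergence to a critical point. Two convex programs followed. WaveMax \cite{wavemax} uses an AF built on the fractional Fourier transform (FrFT). The recent program \cite{wavex} uses \eqref{eq:af} and is exact if a dual certificate exists. Both maximize the correlation with an initial estimate, called the anchor, and \cite{wavex} computes the anchor heuristically. Table~\ref{tab:prior} compares these results. We know of no earlier polynomial-time recovery guarantee for \eqref{eq:af} on a set of signals of nearly full measure, even with exact and complete data.

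\begin{table}[ht]
\centering\small
\caption{Comparison with prior art}\label{tab:prior}
\begin{tabular}{p{1.9cm}p{5.3cm}p{7.6cm}}
\toprule
Work & Signals & Guarantee\\
\midrule
\cite{bgj} & Generic Hermite signals and pulse trains & Uniqueness\\
\cite{pmsa} & Band- or time-limited & Generic uniqueness; convergence to a critical point\\
\cite{wavemax} & Band- or time-limited (FrFT model) & Convex recovery from an anchor\\
\cite{wavex} & Band-limited & Exactness if the anchor admits a dual certificate\\
This paper & All but a fraction $\exp(-N^c)$ of the unit sphere & Global stability; polynomial-time recovery at any fixed noise level and sampling rate\\
\bottomrule
\end{tabular}
\end{table}

Our approach treats the AF as a fourth-order tensor whose $N^2$ components are the time-frequency shifts of $x$. Tensor methods have been used for other group orbits \cite{mw}. The standard fourth-order decomposition methods \cite{foobi,mss,hss} need the squares of the components to be linearly independent, whereas here $N^2$ squares lie in a space of dimension $N(N+1)/2$.

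The Kikuchi hierarchy \cite{wam,hastings} can pass such thresholds at the price of a larger running time. Sharp norm bounds for it appear in \cite{kx,bknpw2}, and \cite{beyond} decomposes tensors of rank above $N^2$. These results assume independent noise entries or independent components. In our problem all $N^2$ components are generated by the same $N$ numbers, and the interference between them is itself a function of the unknown. Controlling this dependence is the main task of the paper.

We borrow several ideas. The lifting to symmetric tensors is that of Hastings \cite{hastings}. Raising the order of a moment tensor by the Cauchy--Schwarz inequality goes back to Ge and Ma \cite{gm}. Our rounding by spectral truncation and random contraction follows \cite{mss,ss,hss}. Bounding a Gaussian random matrix through creation and annihilation operators is the method of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{bknpw}. The final gradient stage follows the pattern of \cite{cls,pmsa}.

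\subsection{Our contributions}
Theorem~\ref{thm:main} is an end-to-end guarantee for AF-based PR. It covers all large lengths $N$, prime or composite, as well as additive noise and randomly missing samples. The algorithm has the two stages proposed in \cite{pmsa}, with a new spectral stage. Proposition~\ref{prop:stable} shows that the normalized $\ell_1$ distance from a typical AF to any other AF is comparable to the distance between the two waveforms. Both results rest on Theorem~\ref{thm:regular}, which shows how the fourth-order data reveal a sixth-order tensor with almost orthonormal components.

Section~\ref{sec:problem} states the model and the main theorem and proves stability. Section~\ref{sec:recon} gives the gradient stage and Section~\ref{sec:init} the initialization. Section~\ref{sec:summary} discusses the scope of the results. The longer proofs are in the appendices.

We write $\ip uv=u^Hv$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Herm B=(B+B^H)/2$. The factors of a tensor product are called \emph{registers}, and $B^{(ij)}$ means $B$ acting on registers $i,j$. The space of symmetric tensors in $(\C^N)^{\otimes m}$ is $\Sym^m$. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbol $o(1)$ refers to $N\to\infty$ with all other parameters fixed, and $N$ is always assumed large in terms of those parameters. Running times count arithmetic operations, with eigendecompositions charged at polynomial cost.

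\section{Problem Formulation}\label{sec:problem}
Let $(\tau z)[n]=z[n-1]$, $(\mu z)[n]=\omega^nz[n]$ and $(Pz)[n]=z[-n]$. For $g=(p,k)\in\Z_N^2$ put $W_g=\mu^k\tau^p$ and $\chi_z(g)=\ip z{W_gz}$, so that $A_z=|\chi_z|^2$. For $g'=(p',k')$ we have $W_gW_{g'}=\omega^{g\wedge g'}W_{g'}W_g$, where $g\wedge g'=kp'-pk'$. The matrices $N^{-1/2}W_g$ form an orthonormal basis, so
\begin{equation}\label{eq:moyal}
\sum_g|\ip u{W_gv}|^2=N\|u\|^2\|v\|^2 .
\end{equation}
The set $\cG=\{W_g,\,W_gP: g\in\Z_N^2\}$ has $K=2N^2$ elements and is a group up to phases.

\begin{definition}
The distance up to trivial ambiguities is $\dist(z,x)=\min_{U\in\cG,\,\phi\in\mathbb R}\|z-e^{i\phi}Ux\|$.
\end{definition}

Let $\|x\|=1$. Fix a noise level $\sigma\ge0$ and a sampling rate $\theta\in(0,1]$. Each $g\ne0$ is observed independently with probability $\theta$, and the observation is
\[
Y(g)=A_x(g)+\eta(g),\qquad \eta(g)\sim\mathcal N(0,\sigma^2/N^2)\ \text{independently}.
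\]
Set $w_g=1/\theta$ if $g$ is observed and $w_g=0$ otherwise. At the origin set $w_0=Y(0)=1$ and $\eta(0)=0$. We will see that typically $\|A_x\|^2=3+o(1)$, so the signal-to-noise ratio (SNR) is about $3/\sigma^2$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_1>0$ with the following property. Fix $\sigma\geq 0$ and $\theta\in(0,1]$, and let $\ell=\lceil C_1(1+\sigma^2)/\theta^2\rceil$. For every sufficiently large $N$ there is a subset of the unit sphere of $\C^N$, of uniform measure at least $1-\exp(-N^c)$, such that for each $x$ in it the iterates of Algorithm~\ref{alg:grad} satisfy
\[
\dist(z^{(r)},x)\le 0.95^{\,r}+\frac{C\sigma}{\sqrt{\theta N}}\qquad\text{for all }r\ge0 .
\]
This holds with probability $1-o(1)$, uniformly in $x$, over the sampling, the noise and the random choices of the algorithm. Computing $z^{(0)}$ takes $N^{O(\ell)}$ operations, and each further iterate takes $O(N^2\log N)$.
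\end{theorem}

Theorem~\ref{thm:main} is the combination of Theorem~\ref{thm:regular}, Lemma~\ref{lem:noise} and Theorems~\ref{thm:grad} and~\ref{thm:init} below.

\subsection{The AF as a moment tensor}
Let $y_1,\dots,y_K$ be the vectors $Ux$, $U\in\cG$, and define
\[
S_m(x)=\sum_g(W_gxx^HW_g^H)^{\otimes m},\qquad R_m=S_m(x)+S_m(Px)=\sum_{\alpha=1}^K(y_\alpha y_\alpha^H)^{\otimes m}.
\]

\begin{lemma}\label{lem:lift}
With $V_g=W_g\otimes W_g^H$, we have $S_2(x)=\sum_gA_x(g)V_g$ and $R_2=2S_2(x)$.
\end{lemma}
\begin{proof}
Write $xx^H=N^{-1}\sum_h\overline{\chi_x(h)}W_h$ in the first register and $xx^H=N^{-1}\sum_{h'}\chi_x(h')W_{h'}^H$ in the second. Conjugation by $W_g\otimes W_g$ multiplies the $(h,h')$ term by $\omega^{g\wedge(h-h')}$. Summing over $g$ leaves $h=h'$. The second claim follows from $A_{Px}=A_x$.
\end{proof}

This is an operator form of Sussman's identity \cite{sussman}. Let $F$ exchange two registers, and put
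\[
M=S_2(x)-I-F,\qquad \varphi(z)=\ip{z\otimes z}{M\,z\otimes z}=\sum_gA_x(g)A_z(g)-2\|z\|^4 .
\]
For a matrix $B$ on two registers, define its average on the registers $0,1,\dots,\ell$ by
\[
\cK(B)=\frac1\ell\sum_{j=1}^{\ell}B^{(0j)} .
\]
We also need two forms in eight vectors $u_1,\dots,u_8$:
\begin{align*}
Q&=\sum_g\ip{u_1}{W_gu_2}\overline{\ip{u_3}{W_gu_4}}\ip{u_5}{W_gu_6}\overline{\ip{u_7}{W_gu_8}},\\
Q_0&=\ip{u_1}{u_2}\ip{u_4}{u_3}\ip{u_5}{u_6}\ip{u_8}{u_7}+\ip{u_1}{u_3}\ip{u_4}{u_2}\ip{u_5}{u_7}\ip{u_8}{u_6}\\
&\qquad+\ip{u_1}{u_7}\ip{u_8}{u_2}\ip{u_5}{u_3}\ip{u_4}{u_6}.
\end{align*}

\begin{definition}
Let $C_0$ be a sufficiently large absolute constant. A unit vector $x$ is \emph{$\ell$-regular} if the following hold.
\begin{description}
\item[R1] $\|S_2(x)\|\le C_0$ and $\|R_3\|\le1+1/\log N$.
\item[R2] $\displaystyle\Big\|\cK(M)^2-\frac1{\ell(\ell-1)}\sum_{1\le j\ne j'\le\ell}R_3^{(0jj')}\Big\|\le C_0\ell^{-1/2}$.
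\item[R3] $|Q-Q_0|\le N^{-1/3}$ whenever six arguments equal $x$ and the other two are unit vectors.
\item[R4] $\max_{g\ne0}A_x(g)\le N^{-2/3}$ and $\sum_{g\ne0}A_x(g)^3\le C_0/N$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:regular}
For each fixed $\ell\ge2$ and all large $N$, a uniformly random unit vector is $\ell$-regular with probability at least $1-\exp(-N^c)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

The essential property is \textbf{R2}. Its first term can be computed from the AF. Its second term is built from the vectors $y_\alpha^{\otimes3}$, which \textbf{R1} makes almost orthogonal. The error does not grow with $N$, which is why a constant $\ell$, and hence polynomial time, suffices.

We record two consequences of \textbf{R3}. Taking the arguments $(z_1,x,z_3,x,z_2,x,z_4,x)$ gives
\begin{equation}\label{eq:local}
\big|\ip{z_1\otimes z_2}{(M-(xx^H)^{\otimes2})\,z_3\otimes z_4}\big|\le N^{-1/3}
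\end{equation}
for unit vectors $z_i$ of which at least two equal $x$. In particular $\varphi(x)=1+o(1)$ and $\|A_x\|^2=3+o(1)$.

Next, let $D_z:\C^N\to\mathbb R^{N^2}$ be the real-linear derivative of $z\mapsto A_z$. For the arguments $(z,z,z,z,z',z',z',z')$ we have $Q=\sum_gA_z(g)A_{z'}(g)$ and $Q_0=2\|z\|^4\|z'\|^4+|\ip z{z'}|^4$. Put $z=x+sh$ and $z'=x+th$, and apply $\partial_s\partial_t$ at $s=t=0$. This gives
\begin{equation}\label{eq:hess}
\|D_xh\|^2=48(\re\ip xh)^2+4\|h_\perp\|^2+O(N^{-1/3})\|h\|^2,
\end{equation}
where $h_\perp=h-\ip xh x$.

\subsection{Uniqueness and stability}
\begin{lemma}\label{lem:orbit}
Let $x$ be $\ell$-regular with $\ell\ge8$, and let $\ell^{-1/2}\le\delta\le1$.
\begin{enumerate}
\item[(a)] $\|R_m\|\le1+o(1)$ for all $m\ge3$.
\item[(b)] Let $\Psi$ be a unit vector in the tensor product of $\Sym^{\ell+1}$ with any auxiliary space. If $\ip\Psi{M^{(01)}\Psi}\ge1-\delta$, then $\|\Psi-R_9\Psi\|\le C\sqrt\delta$, where $R_9$ acts on registers $0,\dots,8$.
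\item[(c)] If $\|z\|=1$ and $\varphi(z)\ge1-\delta$, then $\dist(z,x)\le C\delta^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The norm of $R_m$ is that of the Gram matrix $(\ip{y_\alpha}{y_\beta}^m)_{\alpha,\beta}$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the norm, so (a) follows from \textbf{R1}. The $2\times2$ principal submatrices for $m=3$ also show that $\max_{\alpha\ne\beta}|\ip{y_\alpha}{y_\beta}|=o(1)$.

(b) By symmetry, the Cauchy--Schwarz inequality and \textbf{R2},
\[
(1-\delta)^2\le\ip\Psi{\cK(M)\Psi}^2\le\ip\Psi{\cK(M)^2\Psi}\le\ip\Psi{R_3\Psi}+C_0\delta,
\]
where $R_3$ may act on any three registers. Since $R_3^2\preceq(1+o(1))R_3$, we get $\|\Psi-R_3\Psi\|^2\le C\delta$.

Now let $R_m$, $m\ge3$, and $R_3$ act on sets of registers with exactly one common element. Their product is
\[
\sum_{\alpha,\beta}\ip{y_\alpha}{y_\beta}\,\big(y_\alpha^{\otimes m}\otimes y_\beta^{\otimes2}\big)\big(y_\alpha^{\otimes(m-1)}\otimes y_\beta^{\otimes3}\big)^H .
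\]
The terms with $\alpha=\beta$ sum to $R_{m+2}$. The remaining sum has norm at most
\[
\max_{\alpha\ne\beta}|\ip{y_\alpha}{y_\beta}|\,\big(\|R_m\|\|R_2\|\|R_{m-1}\|\|R_3\|\big)^{1/2}=o(1).
\]
Hence $R_3^{(012)}R_3^{(234)}R_3^{(456)}R_3^{(678)}=R_9+o(1)$, which proves (b).

(c) Apply (b) to $z^{\otimes(\ell+1)}$. Together with (a), this gives
\[
1-C\sqrt\delta\le\sum_\alpha|\ip{y_\alpha}z|^{18}\le(1+o(1))\max_\alpha|\ip{y_\alpha}z|^{12}.
\]
Finally, $\dist(z,x)^2=2-2\max_\alpha|\ip{y_\alpha}z|$.
\end{proof}

By \eqref{eq:moyal}, $A_z/N$ is a probability distribution for every unit vector $z$. The next result compares its total variation distance from $A_x/N$ with $\dist(z,x)$.

\begin{proposition}\label{prop:stable}
Let $x$ be $\ell$-regular, where $\ell$ exceeds a suitable absolute constant. Then every unit vector $z$ satisfies
\[
c\,\dist(z,x)\le\frac1N\|A_z-A_x\|_1\le4\dist(z,x).
\]
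In particular $c\dist(z,x)\le\|A_z-A_x\|_2$, and $A_x$ determines $x$ among all vectors of $\C^N$ up to \textup{\textbf{T1}--\textbf{T4}}.
\end{proposition}
\begin{proof}
After a trivial transformation of $z$, write $z=x+h$ with $\|h\|=\dist(z,x)$ and $\ip xh$ real. We have $\|\chi_z-\chi_x\|_2=\sqrt N\|zz^H-xx^H\|_F\le2\sqrt N\|h\|$. The upper bound follows from this and \eqref{eq:moyal}.

\textbf{Step 1: small $h$.} By \eqref{eq:moyal}, $\|A_z-A_x-D_xh\|_1\le CN\|h\|^2$. Let $f$ be the restriction of $D_xh$ to $g\ne0$. Since $D_xh(0)=-2\|h\|^2$, \eqref{eq:hess} gives $\|f\|_2\ge\|h\|$ when $\|h\|\le1/2$. Also
\[
f(g)=2\re\Big[\overline{\chi_x(g)}\big(\ip h{W_gx}+\ip x{W_gh}\big)\Big].
\]
On $g\neq0$, the first factor has $\ell_6$ norm at most $CN^{-1/6}$ by \textbf{R4}. The second has $\ell_4$ norm at most $C\|h\|$ by \textbf{R1}. Thus $\|f\|_{12/5}\le CN^{-1/6}\|h\|$. H\"older's inequality $\|f\|_2^7\le\|f\|_1\|f\|_{12/5}^6$ now gives $\|f\|_1\ge cN\|h\|$. This proves the lower bound when $\|h\|\le\delta_0$, for an absolute constant $\delta_0$.

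\textbf{Step 2: $\|h\|>\delta_0$.} By Lemma~\ref{lem:orbit}(c), $\varphi(x)-\varphi(z)\ge c$. Using $(A_x-A_z)_+\le A_x$ and \textbf{R4},
\[
c\le\sum_{g\ne0}A_x(A_x-A_z)\le\sum_{g\ne0}A_x^{3/2}|A_x-A_z|^{1/2}\le\big(C_0\|A_z-A_x\|_1/N\big)^{1/2}.
\]
Since $\|h\|\le2$, the lower bound follows. For the last claim, note that $A_z=A_x$ forces $\|z\|=1$.
\end{proof}

\subsection{AF-based PR optimization}
The two stages of the algorithm use, respectively, the matrix and the loss
\begin{equation}\label{eq:loss}
\widehat M=\Herm\sum_gw_gY(g)V_g-I-F,\qquad L(z)=\sum_gw_g\big(A_z(g)-Y(g)\big)^2 .
\end{equation}
Both depend only on observed samples. By Lemma~\ref{lem:lift}, $\widehat M=M+\Delta_1+\Delta_2$ with
\[
\Delta_1=\Herm\sum_g(w_g-1)A_x(g)V_g,\qquad\Delta_2=\Herm\sum_gw_g\eta(g)V_g .
\]
For a real array $f$, the matrix $\Delta_f=\Herm\sum_gf(g)V_g$ commutes with $F$ and with $U\otimes U$ for all $U\in\cG$. Differentiating $\sum_gf(g)A_z(g)=\ip{z\otimes z}{\Delta_f\,z\otimes z}$ gives
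\begin{equation}\label{eq:adj}
D_z^*f=4(I\otimes z^H)\Delta_f(z\otimes z).
\end{equation}
Here the adjoint, like all gradients below, refers to the real inner product $\re\ip\cdot\cdot$. Let $\Gamma=\operatorname{diag}(w_g)$.

\begin{lemma}\label{lem:noise}
Let $0<\varepsilon<1$ and $\ell\ge C\varepsilon^{-2}(1+\sigma^2)/\theta^2$, and let $x$ be $\ell$-regular. With probability $1-o(1)$, uniformly in $x$, the following hold.
\begin{description}
\item[N1] For $i=1,2$, $\|\cK(\Delta_i)\|\le\varepsilon$, and $|\ip{z_1\otimes z_2}{\Delta_i\,z_3\otimes z_4}|\le2\varepsilon$ for all unit vectors $z_1,\dots,z_4$.
\item[N2] $\|D_x^*(\Gamma-I)D_x\|=o(1)$.
\item[N3] $\|D_x^*\Gamma\eta\|\le C\sigma/\sqrt{\theta N}$ and $\|D_x^*(\Gamma-I)A_x\|\le N^{-1/3}$.
\end{description}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

From now on $\varepsilon$ is an absolute constant, small enough for Appendices~\ref{app:grad} and~\ref{app:init}. The constants $C$ there do not depend on it. We then choose $C_1$ in Theorem~\ref{thm:main} so that Lemma~\ref{lem:noise} applies and $\ell\ge\max(8,\varepsilon^{-2})$.

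\section{Reconstruction Algorithm}\label{sec:recon}
The reconstruction is gradient descent on $L$ with a fixed step size. For each delay, the entries of $A_z$ and the corresponding part of the gradient are computed by fast Fourier transforms. One step therefore costs $O(N^2\log N)$ operations.

\begin{algorithm}[ht]
\caption{Waveform recovery from the AF}\label{alg:grad}
\begin{algorithmic}[1]
\State Compute $z^{(0)}$ by Algorithm~\ref{alg:init}.
\For{$r=0,1,2,\dots$}
\State $z^{(r+1)}\gets z^{(r)}-\frac1{96}\nabla L(z^{(r)})$, where $\nabla L(z)=2D_z^*\Gamma(A_z-Y)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grad}
Let $x$ be $\ell$-regular and assume \textup{\textbf{N1}--\textbf{N3}}. If $\dist(z^{(0)},x)\le10N^{-1/3}$, then for all $r\ge0$,
\[
\dist(z^{(r)},x)\le0.95^{\,r}\dist(z^{(0)},x)+C\sigma/\sqrt{\theta N}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grad}.
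\end{proof}

\begin{remark}
By \eqref{eq:hess} and \textbf{N2}, the Fisher information is $O(\theta N^2/\sigma^2)$ in each of the $2N-2$ real directions orthogonal to $\C x$. The Cram\'er--Rao bound on the mean squared error of a locally unbiased estimator is therefore at least $c\sigma^2/(\theta N)$. The error in Theorem~\ref{thm:grad} has the corresponding order.
\end{remark}

\section{Initialization Algorithm}\label{sec:init}
The usual spectral estimate from a fourth-order tensor is a leading eigenvector of its partial trace. Here that matrix is $\sum_gW_gxx^HW_g^H=NI$, which carries no information. We instead maximize the quadratic form of $\widehat M^{(01)}$ over $\Sym^{\ell+1}$.

By Lemma~\ref{lem:orbit}, the maximizer is close, on any nine registers, to a superposition of the tensors $y_\alpha^{\otimes9}$. It remains to isolate one term. Averaging over $\cG$ gives all terms equal weight. A spectral truncation then removes the directions in which the error is concentrated. After that, a random contraction singles out one term with inverse-polynomial probability.

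Put $\cH=(\C^N)^{\otimes3}$ and $\cH'=(\C^N)^{\otimes(\ell-5)}\otimes\C^K$. For $\Psi\in\cH\otimes\cH\otimes\cH'$ and $\gamma\in\cH'$, let $\Psi(\gamma)$ denote $(I\otimes I\otimes\gamma^H)\Psi$, viewed as an $N^3\times N^3$ matrix.

\begin{algorithm}[ht]
\caption{Lifted spectral initialization}\label{alg:init}
\begin{algorithmic}[1]
\State Let $\psi$ be a unit eigenvector for the largest eigenvalue of the compression of $\widehat M^{(01)}$ to $\Sym^{\ell+1}$.
\State $\Psi\gets K^{-1/2}\sum_{U\in\cG}U^{\otimes(\ell+1)}\psi\otimes e_U\in\cH\otimes\cH\otimes\cH'$.
\State Let $\rho$ be the partial trace of $\Psi\Psi^H$ over the last two factors, and $\Pi$ its spectral projection for $[0,4/K]$.
\State $\Psi'\gets\sqrt K\,(\Pi\otimes\Pi\otimes I)\Psi$.
\For{$\lceil2N^{1+1/\varepsilon}\rceil$ independent standard complex Gaussian vectors $\gamma\in\cH'$}
\State Reshape a top left singular vector of $\Psi'(\gamma)$ as an $N\times N^2$ matrix.
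\State Store a top left singular vector of that matrix as a candidate.
\EndFor
\State Let $z$ be the candidate with the largest value of $\ip{z\otimes z}{\widehat M\,z\otimes z}$.
\State Repeat $\lceil\log_2N\rceil$ times: $z\gets(I\otimes z^H)\widehat M(z\otimes z)$, then $z\gets z/\|z\|$.
\State \textbf{return} $z^{(0)}=z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:init}
Let $x$ be $\ell$-regular and assume \textup{\textbf{N1}--\textbf{N3}}. Algorithm~\ref{alg:init} uses $N^{O(\ell)}$ operations. With probability at least $1-e^{-N}$, its output satisfies $\dist(z^{(0)},x)\le10N^{-1/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\section{Summary}\label{sec:summary}
For all but a fraction $\exp(-N^c)$ of waveforms, the AF magnitude determines the waveform with dimension-free stability, and the waveform can be computed in polynomial time. No support constraint or anchor is needed. Lowering the SNR or the sampling rate to another fixed value changes only the degree of the polynomial and the constant in the error.

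The result is asymptotic. The degree of the polynomial is large and has not been optimized, and we report no numerical experiments. The theorem concerns typical waveforms of $\C^N$, whose AFs have the thumbtack shape by \textbf{R4}. It makes no claim about lower-dimensional families, such as exactly band-limited or constant-modulus waveforms. Extending the analysis to these families and finding a practical initialization with the same guarantee remain open.

\appendix
\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}
Until Step~6 below, $x=\xi/\sqrt N$, where $\xi$ has independent standard complex Gaussian entries.

\subsection{Preliminaries}
We use the Fock representation of Gaussian polynomials \cite{janson,bknpw}. Give the polynomials in $\xi,\bar\xi$ the $L^2$ inner product. The \emph{annihilation operators} are $a_i=\partial/\partial\xi_i$ and $b_i=\partial/\partial\bar\xi_i$. Their adjoints $a_i^*=\xi_i-b_i$ and $b_i^*=\bar\xi_i-a_i$ are the \emph{creation operators}. The only nonzero commutators are $[a_i,a_i^*]=[b_i,b_i^*]=1$. As multiplication operators,
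\begin{equation}\label{eq:split}
\xi_i=a_i^*+b_i,\qquad\bar\xi_i=a_i+b_i^* .
\end{equation}

The polynomials of degree at most $\nu$ form the orthogonal sum of sectors $\Sym^u\otimes\Sym^{u'}$ with $u+u'\le\nu$. A sector has $u$ \emph{$a$-registers} and $u'$ \emph{$b$-registers}. On it,
\begin{equation}\label{eq:second}
a_{i_1}^*\cdots a_{i_m}^*a_{j_1}\cdots a_{j_m}=\sum_{s_1,\dots,s_m}\ \prod_{r=1}^m(e_{i_r}e_{j_r}^H)^{(s_r)},
\end{equation}
where the sum is over distinct $a$-registers. The same holds for $b$. The registers on which our random matrices act are called \emph{signal registers}.

For an operator $B$ on vector-valued polynomials, let $\|B\|_\nu$ be the norm of its restriction to degree at most $\nu$. Call $B$ \emph{negligible} if $\|B\|_\nu\le C_\ell\,\nu^CN^{-1/2}$ for all $\nu\ge1$. Write $B\approx B'$ if $B-B'$ is negligible. All operators below change the degree by a bounded amount. Negligibility is therefore preserved by adjoints, and by products with operators that satisfy $\|B\|_\nu\le C\nu^C$.

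\begin{lemma}\label{lem:moment}
Let $Z$ be a $d\times d$ matrix of polynomials of degree at most $m$. If $\|Z\|_{mq}\le\lambda$ and $\|Z^H\|_{mq}\le\lambda$, then $\E\|Z\|^{2q}\le d\lambda^{2q}$.
\end{lemma}
\begin{proof}
We have $\E\operatorname{Tr}(Z^HZ)^q=\sum_{i=1}^d\E\|\cdots ZZ^HZe_i\|^2$, with $q$ factors in each product. Each factor acts on a polynomial of degree at most $mq$.
\end{proof}

Consider now a matrix of the form
\[
Z=\sum_{t}e_{\mathrm{row}(t)}\,e_{\mathrm{col}(t)}^H\prod_{j}\xi^{\pm}[f_j(t)] .
\]
Here $\xi^\pm$ is $\xi$ or $\bar\xi$, the variable $t$ runs over the solutions modulo $N$ of a fixed homogeneous integer linear system, and $\mathrm{row}$, $\mathrm{col}$ and $f_j$ are fixed integer linear maps. Substitute \eqref{eq:split} and move all creation operators to the left. This writes $Z$ as a bounded number of \emph{Wick terms}. In each term, some factors $\xi[f_i]$ are \emph{paired} with factors $\bar\xi[f_j]$ and replaced by the constraint $f_i=f_j$. Every other factor is either \emph{created} or \emph{annihilated}.

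\begin{lemma}\label{lem:wick}
For a Wick term, consider the rational solutions of the system together with the pairing constraints. Let $\kappa$ be the dimension of the subspace on which $\mathrm{row}$ and all created $f_j$ vanish. Let $\kappa'$ be the dimension of the subspace on which $\mathrm{col}$ and all annihilated $f_j$ vanish. Then the term has $\|\cdot\|_\nu\le C\nu^CN^{(\kappa+\kappa')/2}$, where $C$ depends only on the fixed integer data.
\end{lemma}
\begin{proof}
Arrange the coefficients in a matrix $T$. Its rows are indexed by $\mathrm{row}$ and the created indices, and its columns by $\mathrm{col}$ and the annihilated indices. The term is the composition of the annihilations, $T\otimes I$, and the creations. On degree at most $\nu$ we have $\sum_i\|a_if\|^2\le\nu\|f\|^2$, and likewise for $b$. So the two outer maps contribute at most $C\nu^C$.

The matrix $T$ is nonnegative. Each row sum is the size of a fibre of a group homomorphism, hence at most the size of its kernel. By the Smith normal form, that size is at most $CN^{\kappa}$. Similarly, column sums are at most $CN^{\kappa'}$. Schur's test completes the proof.
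\end{proof}

Give register $r$ the sign $\epsilon_r=-1$ if it is an $a$-register, and $\epsilon_r=1$ otherwise. For an integer vector $v$ indexed by the registers, let $E_v$ be the subspace of the full tensor product that is fixed by both $\bigotimes_r\tau^{v_r}$ and $\bigotimes_r\mu^{\epsilon_rv_r}$. Put $[v,v']=\sum_r\epsilon_rv_rv'_r$. We write $\mathbf e_r$ for the integer vector that marks register $r$.

\begin{lemma}\label{lem:angle}
If $[v,v']\ne0$, then $|\ip f{f'}|^2\le|[v,v']|/N$ for all unit vectors $f\in E_v$ and $f'\in E_{v'}$.
\end{lemma}
\begin{proof}
Let $T=\bigotimes_r\tau^{v_r}$. The vector $T^jf'$ is an eigenvector of $\bigotimes_r\mu^{\epsilon_rv_r'}$ with eigenvalue $\omega^{j[v,v']}$. These vectors are therefore orthonormal for $0\le j<N/\gcd([v,v'],N)$. They all have the same inner product with $f$, so Bessel's inequality applies.
\end{proof}

We will combine this lemma with the bound
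\begin{equation}\label{eq:gram}
\Big\|\sum_\alpha T_\alpha T_\alpha^*\Big\|\le\max_\alpha\sum_\beta\|T_\alpha^*T_\beta\|,
\end{equation}
which is Schur's test for the block Gram matrix.

\subsection{Proof of the theorem}
\textbf{Step 1: the terms that survive.} Summing over the Doppler index gives
\[
S_m(x)=N^{1-m}\sum e_n\,e_{n'}^H\prod_{i=1}^m\xi[n_i+t]\prod_{j=1}^m\bar\xi[n'_j+t].
\]
The sum is over $t\in\Z_N$ and $n,n'\in\Z_N^m$ with $\sum n_i=\sum n_j'$. Let $m\in\{2,3\}$. Consider a Wick term with $r$ pairs, $u$ created factors $\bar\xi$, and $u'$ annihilated factors $\xi$.

The solutions with $n=0$ form the $m$-dimensional space $\{(n',t):\sum n'_j=0\}$. To compute $\kappa$ we impose on it $n_j'=0$ for $r$ indices, $n_j'+t=0$ for $u$ other indices, and $t=0$ if $u'<m-r$. Let $\varrho=m-\kappa$ be the rank of these equations, and define $\varrho'=m-\kappa'$ symmetrically. By Lemma~\ref{lem:wick}, the term is bounded by $C\nu^CN^{1-(\varrho+\varrho')/2}$. It is thus negligible if $\varrho+\varrho'\ge3$. There are three cases.
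\begin{itemize}
\item If $r=m$, then $\varrho=\varrho'=m-1$. These terms are negligible for $m=3$, and they sum to $I+F$ for $m=2$.
\item If $r<m$ and $u=m-r$, the equations force $ut=0$, so $\varrho=m$. The term is negligible unless $m=2$ and $\varrho'=0$, which requires $r=u'=0$. Then all four factors are created. Call this term $\cB$. The symmetric case $u'=m-r$ leaves only $\cB^*$.
\item If $u,u'<m-r$, then $\varrho=r+u+1$ and $\varrho'=r+u'+1$. The term is negligible unless $r=u=u'=0$. Call this term $\Lambda_m$.
\end{itemize}
Hence
\begin{equation}\label{eq:three}
M\approx\cB+\cB^*+\Lambda_2,\qquad S_3(x)\approx\Lambda_3 .
\end{equation}

\textbf{Step 2: the operators $\Lambda_m$.} Let $\Phi_g$ be the projection onto $N^{-1/2}\sum_iW_ge_i\otimes e_i$. These $N^2$ projections are mutually orthogonal. By \eqref{eq:second}, on each sector
\[
\Lambda_m=\sum_s\Pi_s,\qquad\Pi_s=\sum_g\prod_{i=1}^m\Phi_g^{(i,s_i)},
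\]
where $s=(s_1,\dots,s_m)$ runs over tuples of distinct $a$-registers. Each $\Pi_s$ is a projection. Its range is spanned by the vectors $\sum e_n\otimes e_{(n_1+t,\dots,n_m+t)}$, where $t$ and $\sum n_i$ are held fixed in the sum. For all $i\neq j$ this range lies in $E_v$ with
\[
v=\mathbf e_i-\mathbf e_j+(\mathbf e_{s_i}-\mathbf e_{s_j}),
\]
and for $m=2$ it equals $E_v$.

Let a check denote conjugation by $P$ on all signal registers. It inverts $\tau$ and $\mu$ there. So the range of $\check\Pi_s$ is described in the same way, with the sign of the bracket reversed. In particular,
\begin{equation}\label{eq:flip}
\check\Pi_{(s_1,s_2)}=\Pi_{(s_2,s_1)} .
\end{equation}

Take two projections among the $\Pi_s$ and $\check\Pi_s$, and their vectors $v,v'$ for the same $i,j$. Then $[v,v']$ is $2$ minus the Euclidean product of the two signed brackets. It vanishes only if the signed brackets coincide. For $m=3$, this happens for all $i,j$ only if the two projections have the same tuple and the same sign. Indeed, opposite signs would force both $s_1=s_2'$ and $s_1=s_3'$. For $m=2$ and two projections $\Pi_s,\Pi_{s'}$, it happens only if $s=s'$. Since $R_3\approx\Lambda_3+\check\Lambda_3$, Lemma~\ref{lem:angle} and \eqref{eq:gram} give
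\begin{equation}\label{eq:lam}
\|\Lambda_2\|_\nu,\ \|R_3\|_\nu\le1+C\nu^CN^{-1/2}.
\end{equation}

\textbf{Step 3: averaging removes $\cB$.} The coefficient matrix $T$ of $\cB$ is the map
\[
e_{(n_1',n_2')}\mapsto\frac1N\sum_{t}\ \sum_{n_1+n_2=n_1'+n_2'}e_{(n_1,n_2)}\otimes e_{(n_1+t,\,n_2+t)}\otimes e_{(n_1'+t,\,n_2'+t)} .
\]
Each image has $N^2$ terms, and different images have disjoint supports. So $T$ is an isometry.

Write $\cB_j=\cB^{(0j)}$. By \eqref{eq:second}, $\cB_j\cB_j^*$ is the sum of the projections $TT^H$ placed on the registers $(0,j,s_1,s_2,r_1,r_2)$. Here $s_1\ne s_2$ are $a$-registers and $r_1\ne r_2$ are $b$-registers. By the formula for $T$, the range of such a projection lies in $E_v\cap E_{\tilde v}$, where
\[
v=\mathbf e_0-\mathbf e_j+\mathbf e_{s_1}-\mathbf e_{s_2},\qquad\tilde v=\mathbf e_{s_1}+\mathbf e_{s_2}+\mathbf e_{r_1}+\mathbf e_{r_2}.
\]
For a second projection, with primed labels,
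\begin{equation}\label{eq:vv}
[v,v']=1+\delta_{jj'}-(\mathbf e_{s_1}-\mathbf e_{s_2})\cdot(\mathbf e_{s_1'}-\mathbf e_{s_2'}).
\end{equation}
If $j\ne j'$, this vanishes only when exactly one of $s_1=s_1'$ and $s_2=s_2'$ holds. In that case $[v,\tilde v']=\mp1$. If $j=j'$, it vanishes only when $s=s'$. In that case $[\tilde v,\tilde v']\ne0$ unless $\{r_1,r_2\}=\{r_1',r_2'\}$.

Each projection thus has product of norm $O(N^{-1/2})$ with all but two members of the family, itself included. By \eqref{eq:gram}, $\|\sum_j\cB_j\cB_j^*\|_\nu\le3$ for $\nu\le N^c$. Hence
\[
\Big\|\sum_j\cB_j^*f\Big\|^2\le\ell\sum_j\|\cB_j^*f\|^2\le3\ell\|f\|^2 .
\]
Taking adjoints and decreasing $c$, we obtain
\begin{equation}\label{eq:star}
\|\cK(\cB)\|_\nu,\ \|\cK(\cB^*)\|_\nu\le\sqrt{3/\ell}\qquad(\nu\le N^c).
\end{equation}
The case $\ell=1$, with \eqref{eq:three} and \eqref{eq:lam}, shows that $\|S_2(x)\|_\nu\le C$.

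\textbf{Step 4: squaring produces $R_3$.} For $j\ne j'$, expand $\Lambda_2^{(0j)}\Lambda_2^{(0j')}=\sum_{s,s'}\Pi_s^{(0j)}\Pi_{s'}^{(0j')}$. By \eqref{eq:vv} and Lemma~\ref{lem:angle}, we may discard all terms except those in which exactly one of $s_1=s_1'$ and $s_2=s_2'$ holds.

If $s_1=s_1'$ and $s_2\ne s_2'$, orthogonality of the $\Phi_g$ gives
\[
\Pi_s^{(0j)}\Pi_{s'}^{(0j')}=\sum_g\Phi_g^{(0,s_1)}\Phi_g^{(j,s_2)}\Phi_g^{(j',s_2')} .
\]
These terms sum to $\Lambda_3^{(0jj')}$. By \eqref{eq:flip}, the terms with $s_2=s_2'$ and $s_1\neq s_1'$ sum to $\check\Lambda_3^{(0jj')}$. Therefore $\Lambda_2^{(0j)}\Lambda_2^{(0j')}\approx R_3^{(0jj')}$.

The terms with $j=j'$ contribute $O(1/\ell)$ to $\cK(\Lambda_2)^2$. Combining this with \eqref{eq:three}, \eqref{eq:lam} and \eqref{eq:star}, the matrix in \textbf{R2} has $\|\cdot\|_\nu\le C\ell^{-1/2}$ for $\nu\le N^c$.

\textbf{Step 5: the form $Q$.} Summing over the Doppler index gives
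\begin{equation}\label{eq:cube}
Q=N\sum_{n,t_1,t_2,t_3}\ \prod_{i\in\{1,4,5,8\}}\overline{u_i[f_i]}\prod_{i\in\{2,3,6,7\}}u_i[f_i],
\end{equation}
where $(f_1,f_3,f_5,f_7)=(n,\,n+t_1,\,n+t_1+t_2,\,n+t_2)$ and $f_{2i}=f_{2i-1}+t_3$. The eight forms are the vertices of a cube, and conjugation alternates along its edges. The three summands of $Q_0$ correspond to the three edge directions.

Leave two vertices $i,j$ open and put $x$ at the other six. The resulting form in $u_i,u_j$ has the matrix
\[
Z=N^{-2}\sum e_{f_i}e_{f_j}^H\prod_{r\ne i,j}\xi^\pm[f_r].
\]
A Wick term is negligible unless $\kappa+\kappa'\ge4$.

Suppose first that there are no pairs. The vertices split into two nonempty sets, and $\kappa+\kappa'$ is $8$ minus the sum of the ranks of their forms. No three vertices are collinear and at most four are coplanar. The ranks therefore sum to at least $5$, and the term is negligible.

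Suppose next that there are pairs. They cut out a subspace $X\subset\mathbb Q^4$ of dimension at most $3$. It contains the line $t_1=t_2=t_3=0$, on which every form equals $n$. So $\kappa,\kappa'\le2$. Both equal $2$ only if $\dim X=3$, every created form equals $f_i$ on $X$, and every annihilated form equals $f_j$ on $X$.

Paired vertices are adjacent or antipodal. On the hyperplane of an antipodal pair, the other six forms remain distinct, so this case is excluded. Hence $X=\{t_r=0\}$ for some $r$, and every edge in direction $r$ that avoids $i,j$ is paired. If $ij$ is an edge in this direction, the term is $I$. Otherwise the neighbour of $i$ is created and the neighbour of $j$ is annihilated. The term is then the only non-negligible Wick term of the matrix $N^{-1}(\xi^\pm[a]\,\xi^\pm[b])_{a,b}$. In both cases we obtain, up to a negligible error, the direction-$r$ summand of $Q_0$ with each factor $\ip xx$ replaced by $1$. Thus $Z\approx Z_0$, where $Z_0$ is the matrix of $Q_0$ after this replacement.

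\textbf{Step 6: probability and normalization.} Apply Lemma~\ref{lem:moment} with $q=\lfloor N^{c}\rfloor$, for a small enough $c$. Markov's inequality gives
\[
\Pr\big\{\|Z\|>(1+t)\lambda\big\}\le N^{\ell+1}(1+t)^{-2q},\qquad t=\frac1{2\log N}.
\]
We use this for $S_2(x)$, for $R_3$, for the matrix in \textbf{R2}, and for the $28$ matrices $Z-Z_0$ of Step~5. For the latter we may take $\lambda=N^{-2/5}$.

Also $\|\xi\|^2/N=1+O(N^{-2/5})$ outside an event of probability $\exp(-N^c)$. Replacing $\xi/\sqrt N$ by the uniform unit vector $\xi/\|\xi\|$ therefore changes all these matrices by $O(N^{-2/5})$. After decreasing $c$, this proves \textbf{R1}--\textbf{R3}.

For \textbf{R4} we use L\'evy's inequality: a $1$-Lipschitz function on the unit sphere deviates from its mean by more than $t$ with probability at most $Ce^{-cNt^2}$. For $g\ne0$, the function $x\mapsto\chi_x(g)$ is $2$-Lipschitz with mean zero. This gives the first bound in \textbf{R4}, and also $\E\sum_{g\ne0}A_x(g)^3\le C/N$. The map $x\mapsto\chi_x$ is $2$-Lipschitz into $\ell_\infty$ and $2\sqrt N$-Lipschitz into $\ell_2$. Hence $(\sum_{g\ne0}|\chi_x(g)|^6)^{1/6}$ is $2N^{1/6}$-Lipschitz. It exceeds its mean by $N^{-1/6}$ with probability at most $Ce^{-cN^{1/3}}$, which gives the second bound. \qed

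\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\textbf{A Gaussian series.} Let $\gamma_g$ be independent real standard Gaussians. Let $\beta_g\ge0$ satisfy $\max_g\beta_g=O(N^{-2/3})$ and $\sum_g\beta_g^2\le\beta^2$, where $\beta\ge1$ is fixed. We claim that, for $q=\lceil\log^2N\rceil$,
\begin{equation}\label{eq:series}
\Big(\E\Big\|\cK\Big(\sum_g\beta_g\gamma_gV_g\Big)\Big\|^{2q}\Big)^{1/2q}\le C\beta\ell^{-1/2}.
\end{equation}
Use the real Fock representation $\gamma_g=a_g+a_g^*$, whose registers are copies of $\C^{N^2}$. Lemma~\ref{lem:moment} and \eqref{eq:second} hold unchanged. Put $B_j=\sum_g\beta_gV_g^{(0j)}a_g^*$. The annihilation part of the series is the adjoint of an operator of the same form, because $V_g^H=V_{-g}$. As in Step~3 above, it suffices to show that $\|\sum_jB_jB_j^*\|_{q+1}\le2\beta^2$.

On each sector, $\sum_jB_jB_j^*=\sum_{j,s}T_{j,s}T_{j,s}^*$, where $T_{j,s}=\sum_g\beta_gV_g^{(0j)}\otimes e_g$ inserts register $s$. The blocks $T_{j,s}^*T_{j',s'}$ are of three kinds.
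\begin{itemize}
\item If $(j,s)=(j',s')$, the norm is at most $\beta^2$.
\item If $s=s'$ and $j\ne j'$, the block is $\sum_g\beta_g^2V_g$ on the registers $j,j'$. This matrix commutes with $\tau\otimes\tau$ and $\mu\otimes\mu$, whose commutator is the phase $\omega^2$. Each singular value therefore has multiplicity at least $N/2$. The squared Frobenius norm is $N^2\sum_g\beta_g^4$. So the spectral norm is at most $(2N\sum_g\beta_g^4)^{1/2}=O(N^{-1/6})$.
\item If $s\ne s'$, the block is, up to identity factors, the operator matrix with $(h,g)$ entry
\[
\beta_g\beta_h\big(V_g^{(0j)}\big)^HV_h^{(0j')}=\beta_hV_h^{(0j')}\cdot\omega^{-(1+\delta_{jj'})\,g\wedge h}\cdot\beta_g\big(V_g^{(0j)}\big)^H .
\]
The scalar matrix in the middle has norm at most $2N$. So the block has norm at most $2N\max_g\beta_g^2=O(N^{-1/3})$.
\end{itemize}
There are $O(\ell\log^2N)$ pairs $(j,s)$, so \eqref{eq:gram} gives the required bound. Since $N^{(\ell+1)/2q}\to1$, Lemma~\ref{lem:moment} proves \eqref{eq:series}.

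\textbf{Proof of N1.} For $\Delta_2$, condition on the sampling and apply \eqref{eq:series} with $\beta_g=w_g\sigma/N$ for $g\neq0$. The coefficients of $\Delta_1$ are independent, centered and bounded by $A_x(g)/\theta$. By symmetrization, the contraction principle and the comparison of Rademacher with Gaussian sums \cite[Chapters 4 and 6]{lt}, the $L^{2q}$ norm of $\|\cK(\Delta_1)\|$ is at most $C$ times the left side of \eqref{eq:series} with $\beta_g=A_x(g)/\theta$ for $g\neq0$. This choice is admissible by \textbf{R4} and $\|A_x\|^2=3+o(1)$. In both cases we can take $\beta^2=C(1+\sigma^2)/\theta^2$. Markov's inequality gives $\|\cK(\Delta_i)\|\le\varepsilon$ with probability $1-o(1)$.

Testing on $z_1\otimes z^{\otimes\ell}$ and $z_3\otimes z^{\otimes\ell}$ gives $|\ip{z_1\otimes z}{\Delta_i\,z_3\otimes z}|\le\varepsilon$ for unit vectors. The norm of a matrix is at most twice its numerical radius, which proves the rest of \textbf{N1}.

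\textbf{Proof of N2.} The rows $d_g\in\mathbb R^{2N}$ of $D_x$ satisfy $\|d_g\|^2\le16A_x(g)$, and $\|D_x\|^2\le49$ by \eqref{eq:hess}. Consider the sum $\sum_{g\ne0}(w_g-1)d_gd_g^T$. By \textbf{R4}, both the norm bound $b$ for its summands and the norm $v$ of its matrix variance are $O(N^{-2/3})$. The matrix Bernstein inequality \cite{tropp} bounds the probability of a deviation $t$ by $4N\exp(-t^2/(2v+2bt/3))$. Take $t=N^{-1/4}$.

\textbf{Proof of N3.} Condition on a sampling pattern that satisfies \textbf{N2}. Then $D_x^*\Gamma\eta$ is a centered Gaussian vector in $\mathbb R^{2N}$ with covariance at most
\[
\frac{\sigma^2}{\theta N^2}D_x^*\Gamma D_x\preceq\frac{50\sigma^2}{\theta N^2}I .
\]
This gives the first bound. The second follows from Markov's inequality and
\[
\E\|D_x^*(\Gamma-I)A_x\|^2\le\frac{16}{\theta}\sum_{g\ne0}A_x(g)^3=O(1/N).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:grad}}\label{app:grad}
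By \eqref{eq:cube}, $Q$ is a multiple of the Gowers inner product of order three. The Gowers--Cauchy--Schwarz inequality \cite[Lemma 3.8]{gowers} states that
\[
|Q(u_1,\dots,u_8)|\le\prod_{i=1}^8\Theta(u_i),\qquad\Theta(u)=Q(u,\dots,u)^{1/8}=\|A_u\|^{1/4}.
\]
Hence the array $g\mapsto\ip{u_1}{W_gu_2}\overline{\ip{u_3}{W_gu_4}}$ has Euclidean norm at most $\prod_{i\le4}\Theta(u_i)$. We have $\Theta(x)\le2$, and $\Theta(u)\le N^{1/8}\|u\|$ for every $u$ by \eqref{eq:moyal}. Expanding in $h$ gives, for $\|h\|\le N^{-1/8}$,
\begin{equation}\label{eq:taylor}
\|A_{x+h}-A_x-D_xh\|\le CN^{1/4}\|h\|^2,\qquad\|D_{x+h}-D_x\|\le CN^{1/4}\|h\| .
\end{equation}

The gradient step commutes with trivial transformations. We may therefore write the current iterate as $z=x+h$, with $\|h\|=\dist(z,x)\le10N^{-1/3}$ and $\ip xh$ real. Let $J$ be the real-linear map that equals $48$ on $\mathbb Rx$, $0$ on $i\mathbb Rx$ and $4$ on $(\C x)^\perp$. Since $N^{1/4}\|h\|=o(1)$, it follows from \eqref{eq:hess}, \eqref{eq:taylor} and \textbf{N2} that
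\[
D_z^*\Gamma(A_z-A_x)=Jh+o(1)\|h\| .
\]
By \eqref{eq:adj} and \textbf{N1}, $\|D_z^*\Gamma\eta-D_x^*\Gamma\eta\|\le C\varepsilon\|h\|$. The vector $h$ has no component along $ix$, so $\|(I-J/48)h\|\le\frac{11}{12}\|h\|$. With \textbf{N3}, the next iterate $z^+$ satisfies
\[
\|z^+-x\|\le\Big(\frac{11}{12}+C\varepsilon+o(1)\Big)\|h\|+\frac{C\sigma}{\sqrt{\theta N}}\le0.95\,\|h\|+\frac{C\sigma}{\sqrt{\theta N}} .
\]
For large $N$, the right side is again at most $10N^{-1/3}$. Induction proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}
All matrices have size $N^{O(\ell)}$, and the number of trials is $N^{O(1)}$. This gives the running time.

\textbf{Step 1: the lifted eigenvector.} On $\Sym^{\ell+1}$, the quadratic forms of $\Delta_i^{(01)}$ and $\cK(\Delta_i)$ agree. Comparing $\psi$ with $x^{\otimes(\ell+1)}$ and using \textbf{N1}, we get
\[
\ip\psi{M^{(01)}\psi}\ge\varphi(x)-4\varepsilon\ge1-5\varepsilon .
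\]
The same bound holds for $\Psi$, because $M$ commutes with each $U\otimes U$. By Lemma~\ref{lem:orbit}(b), $\|\Psi-R_9\Psi\|\le C\sqrt\varepsilon$.

Write $R_9\Psi=\sum_\alpha y_\alpha^{\otimes9}\otimes r_\alpha$, with $r_\alpha=((y_\alpha^{\otimes9})^H\otimes I)\Psi$. Since $\cG$ is a group up to phases, the averaging in line~2 makes all the norms $\|r_\alpha\|$ equal. Their squares sum to $\ip\Psi{R_9\Psi}=1+O(\sqrt\varepsilon)$. Put $u_\alpha=y_\alpha^{\otimes3}$ and $v_\alpha=u_\alpha\otimes r_\alpha/\|r_\alpha\|\in\cH'$. Then
\begin{equation}\label{eq:ideal}
\|\Psi-\Psi_0\|\le C\sqrt\varepsilon,\qquad\Psi_0=K^{-1/2}\sum_\alpha u_\alpha\otimes u_\alpha\otimes v_\alpha .
\end{equation}
As in Lemma~\ref{lem:orbit}(a), any family of the form $u_\alpha\otimes(\text{unit vector})$ has a Gram matrix of norm at most $1+o(1)$.

\textbf{Step 2: truncation.} View $\Psi_0$ as a matrix whose rows are indexed by the first factor. By the last remark, its squared spectral norm is at most $(1+o(1))/K$. Let $\Pi^\perp=I-\Pi$ act on that factor, and let $d$ be its rank on $\cH$. Then
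\[
\|\Pi^\perp\Psi_0\|^2\le(1+o(1))\,d/K,\qquad\|\Pi^\perp\Psi\|^2\ge4d/K .
\]
Hence $\|\Pi^\perp\Psi\|\le(\frac12+o(1))\|\Pi^\perp\Psi\|+\|\Psi-\Psi_0\|$, which gives $\|\Pi^\perp\Psi\|\le C\sqrt\varepsilon$. By symmetry, the same holds on the second factor. So $\Xi=\Psi'-\sqrt K\Psi_0$ satisfies $\|\Xi\|^2\le C\varepsilon K$.

Since $\sum_\alpha\|\Xi(v_\alpha)\|_F^2\le(1+o(1))\|\Xi\|^2$, there is an index $\alpha$ with $\|\Xi(v_\alpha)\|_F\le C\sqrt\varepsilon$. Moreover,
\[
\sqrt K\,\Psi_0(v_\alpha)=\sum_\beta\ip{v_\alpha}{v_\beta}u_\beta u_\beta^T,\qquad\sum_{\beta\ne\alpha}|\ip{v_\alpha}{v_\beta}|^2=o(1).
\]
For this index, therefore,
\begin{equation}\label{eq:one}
\|\Psi'(v_\alpha)-u_\alpha u_\alpha^T\|\le C\sqrt\varepsilon .
\end{equation}

\textbf{Step 3: random contraction.} Write $\gamma=\gamma_0v_\alpha+\gamma'$ with $\gamma'\perp v_\alpha$. The two parts are independent. The matrix $\Psi'(\gamma')$ is a Gaussian series $\sum_i\bar\gamma_iT_i$. By the truncation, both $\sum_iT_iT_i^H$ and $\sum_iT_i^HT_i$ have norm at most $4$. The tail bound for matrix Gaussian series \cite{tropp} gives
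\[
\Pr\{\|\Psi'(\gamma')\|\ge t\}\le2N^3e^{-t^2/8}.
\]
So $\|\Psi'(\gamma')\|\le C\sqrt{\log N}$ with probability at least $1/2$. Independently, $|\gamma_0|^2\ge\varepsilon^{-1}\log N$ with probability $N^{-1/\varepsilon}$. Both events occur in some trial with probability at least $1-e^{-N}$. In that trial, \eqref{eq:one} gives
\[
\|\Psi'(\gamma)/\bar\gamma_0-u_\alpha u_\alpha^T\|\le C\sqrt\varepsilon .
\]

Suppose a matrix is within $\delta\le1/2$ of $uv^T$ in spectral norm, where $u,v$ are unit vectors. Then its top left singular vector has a component of norm at most $\delta/(1-\delta)$ orthogonal to $u$. Applying this twice shows that the candidate of this trial has distance at most $C\sqrt\varepsilon$ from $x$.

By \textbf{R1}, this candidate has $\varphi\ge1-C\sqrt\varepsilon$. By \textbf{N1}, the selected candidate $z$ also has $\varphi(z)\ge1-C\sqrt\varepsilon$. Lemma~\ref{lem:orbit}(c) gives $\dist(z,x)\le C\varepsilon^{1/8}$.

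\textbf{Step 4: power iterations.} These commute with trivial transformations. So write $z=ax+h$ with $a>0$, $h\perp x$ and $\|h\|\le C\varepsilon^{1/8}$. Consider the form
\[
\ip{z_1\otimes z_2}{(\widehat M-(xx^H)^{\otimes2})\,z_3\otimes z_4}
\]
on unit vectors. Its modulus satisfies three bounds.
\begin{itemize}
\item It is always at most $C$, by \textbf{R1} and \textbf{N1}.
\item It is at most $5\varepsilon$ if two arguments equal $x$, by \eqref{eq:local} and \textbf{N1}.
\item It is at most $2N^{-1/3}$ if $z_2=z_3=z_4=x$, by \eqref{eq:local}, \eqref{eq:adj} and \textbf{N3}.
\end{itemize}
Consequently $(I\otimes z^H)\widehat M(z\otimes z)=a^3x+e$, where
\[
\|e\|\le2N^{-1/3}+15\varepsilon\|h\|+C\|h\|^2 .
\]
For small $\varepsilon$, the normalized vector has a component orthogonal to $x$ of norm at most $2\|e\|\le4N^{-1/3}+\|h\|/2$. After $\lceil\log_2N\rceil$ steps, this component has norm at most $9N^{-1/3}$. Hence $\dist(z^{(0)},x)\le10N^{-1/3}$. \qed

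\end{document}
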